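# SMALL SAMPLE UNIQUENESS OF EXTRINSIC MEANS ON ANALYTIC MANIFOLDS

Claude

*Autonomous unpublished manuscript*

Let $M$ be a connected real analytic manifold of dimension $d$, embedded analytically as a closed subset of a Euclidean space. It is shown that $n$ independent observations with densities on $M$ almost surely have a unique extrinsic sample mean when $n\ge\max\{3,d+1\}$. The bound does not involve the ambient dimension, and the population mean need not be unique or exist. The bound is optimal for every $d$. In fact, every compact connected analytic Riemannian manifold has analytic isometric embeddings for which, with probability close to 1, the sample mean sets for $n=2,\dots,d$ are spheres of dimension $d-n$. For analytic loss functions on connected sample spaces which separate parameters and have mixed derivatives of rank at least $r\ge1$, the optimal bound is shown to be $\max\{d+1,\,2(d-r)+3\}$.

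*AMS subject classifications.* Primary 62R30, 62H11; secondary 62F10, 32B20.

*Key words and phrases.* Extrinsic mean, Fréchet mean, focal point, almost sure uniqueness, analytic embedding, M-estimator.

## 1. Introduction.

This article determines how many observations are needed before the extrinsic sample mean on an analytic manifold is almost surely well defined. We first describe the question and the results, and then their relation to earlier work.

Let $j:M\to\mathbb R^k$ be an embedding of a $d$-dimensional manifold, with closed image. Following Bhattacharya and Patrangenaru (2003), call a point of $\mathbb R^k$ *focal* if it has more than one nearest point in $j(M)$. The *extrinsic sample mean set* of $X_1,\dots,X_n\in M$ consists of the points $p$ for which $j(p)$ is nearest to $\bar X=n^{-1}\sum j(X_i)$. Thus the *extrinsic sample mean* exists precisely when $\bar X$ is nonfocal.

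Those authors show that the *intrinsic* sample mean of an absolutely continuous distribution on the circle exists with probability 1 (their Remark 2.6). For the extrinsic sample mean they bound the probability of failure by $O(n^{-1})$, assuming a nonfocal population with finite second moments (their Remark 3.2). They also show that the focal points form a Lebesgue null set. This does not make the probability of failure zero. The average $\bar X$ ranges over a set of dimension at most $nd$, which is itself null when $nd<k$, and $k$ may be arbitrarily large for a given $M$.

Can the average of a small sample be trapped in the focal set, and if so, up to what sample size? Theorem 3.1 gives an upper bound. Suppose $M$ is connected, $M$ and $j$ are real analytic, and the observations are independent with laws that charge no analytic hypersurface. Then $\bar X$ is almost surely nonfocal as soon as

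$$n\ge\max\{3,\ d+1\}. \tag{1.1}$$

For $n\le d$, the sample mean set almost surely has dimension at most $d-n$.

Both statements are optimal. Theorem 4.1 starts from any compact connected analytic Riemannian manifold of dimension $d\ge2$ and any nonatomic distribution on it. It produces an analytic isometric embedding for which, with probability as close to 1 as desired, the mean sets of the first $2,3,\dots,d$ observations are diffeomorphic to $S^{d-2},S^{d-3},\dots,S^0$. Example 4.1 shows that two observations do not suffice when $d=1$. For $C^\infty$ embeddings there is no threshold at all (Remark 3.2).

The bound (1.1) is a case of a result on minimizers of $p\mapsto\sum c(p,X_i)$, where $p$ is a $d$-dimensional parameter and $c$ is an analytic loss on a connected sample space. If $c$ separates parameters, a direct count of dimensions gives uniqueness for $n\ge2d+1$. Theorem 2.2 replaces this by

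$$n\ge N(d,r):=\max\{d+1,\ 2(d-r)+3\}, \tag{1.2}$$

provided that for every $p$ the mixed derivative $\partial_p\partial_xc(p,x)$ has rank at least $r\ge1$ at some $x$. Theorem 4.3 shows that (1.2) cannot be lowered for any pair $(d,r)$, when disconnected parameter manifolds are allowed. Extrinsic means have $r=d$. So do diffusion means on compact analytic manifolds, which are treated along with maximum likelihood estimators in Section 3.

We now turn to earlier work. Almost sure uniqueness of intrinsic sample means on complete manifolds is due to Arnaudon and Miclo (2014); see Yang (2011) for medians and Groisser, Jung and Schwartzman (2023) for related genericity results. Pázman (1984) proved almost sure uniqueness in nonlinear least squares, where the projected point has a density in the ambient space. Cox (2020) gave a general criterion, based on differentiating a tie between two minimizers with respect to the data. Our proof begins with the same step. For intrinsic means that step is decisive, because off the cut locus the gradient of the squared geodesic distance from $p$ determines $p$. For extrinsic means it says only that the chord joining the two means is normal to $j(M)$ at every observation, and on a compact manifold every chord is normal somewhere.

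The count leading to $2d+1$ is the one used by Sontag (2002) for parameter identification, and we claim no novelty for that idea. Sample size thresholds for uniqueness of Fréchet means under polytope norms were found by Talbut, McCormack and Monod (2026). Schötz (2019) studies extrinsic means near the focal set, and Huckemann and Lytchak (2026) study uniqueness of population means. To our knowledge, the thresholds (1.1) and (1.2), and their optimality, are new.

## 2. Sample means for analytic loss functions.

Manifolds are second countable and have no boundary. Unless stated otherwise, manifolds and submanifolds are real analytic. Submanifolds are embedded but need not be closed.

**DEFINITION 2.1.** For a subset $E$ of a manifold $N$, we write $\dim E\le s$ if $E$ is covered by countably many submanifolds of dimension at most $s$. For $s<0$ this means that $E$ is empty. The set $E$ is *thin* if $\dim E\le\dim N-1$. A probability measure on $N$ is *diffuse* if it vanishes on thin sets.

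Absolutely continuous measures are diffuse. We use two standard facts.

- If a set is, near each of its points, the common zero set of finitely many analytic functions, then it is a countable union of submanifolds [see Bierstone and Milman (1988), Section 2].
- Consequently, on a connected manifold, an analytic function or section of a vector bundle either vanishes identically or has a thin zero set.

The following routine consequences are recorded for reference.

**PROPOSITION 2.1.** *Let $E\subset N$ be a countable union of submanifolds.*

*(a) If $f:N\to N'$ is analytic, then $E$ is a countable union of submanifolds, each mapped by $f$ submersively onto a submanifold of $N'$. In particular, $f(E)$ is a countable union of submanifolds and $\dim f(E)\le\dim E$.*

*(b) Let $N=N_1\times\dots\times N_h$. Suppose that, for each $i$, once the first $i-1$ coordinates of a point of $E$ are given, its $i$th coordinate is confined to a set of dimension at most $s_i$. Then $\dim E\le s_1+\dots+s_h$.*

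*(c) A finite product of diffuse measures is diffuse.*

**PROOF.** (a) Let $\Sigma$ be a connected submanifold. Where $f|_\Sigma$ has maximal rank, apply the constant rank theorem. The rest of $\Sigma$ is a proper analytic subset, hence a countable union of submanifolds of lower dimension. Conclude by induction.

(b) By (a), the projection $E_i$ of $E$ to the first $i$ factors is a countable union of submanifolds. Apply (a) to $E_i\to E_{i-1}$. Each piece is mapped submersively onto a submanifold contained in $E_{i-1}$, with fibers of dimension at most $s_i$. So $\dim E_i\le\dim E_{i-1}+s_i$.

(c) It suffices to treat two factors. A thin set is covered by countably many sets $\{f=0\}\subset U\times U'$, with $U,U'$ connected and open and $f\not\equiv0$ analytic. Choose $u_0$ with $f(u_0,\cdot)\not\equiv0$. For $u'$ outside the thin zero set of $f(u_0,\cdot)$, the zero set of $f(\cdot,u')$ is thin. Now use Fubini's theorem. □

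For the rest of this section, $M$ is a manifold of dimension $d\ge1$, not necessarily connected. The sample space $S$ is a *connected* manifold of dimension $m\ge1$.

**DEFINITION 2.2.** An analytic function $c:M\times S\to\mathbb R$ is a *separating loss* if $c(p,\cdot)-c(q,\cdot)$ is nonconstant whenever $p\ne q$. It has *rank at least $r$* if for every $p\in M$ there is an $x\in S$ at which the $d\times m$ matrix $\partial_p\partial_xc(p,x)$ has rank at least $r$.

The mixed derivative is a bilinear form on $T_pM\times T_xS$, so its rank does not depend on coordinates. For a separating loss of rank at least $r$, the sets

$$Y(p)=\{x:\operatorname{rank}\partial_p\partial_xc(p,x)<r\},\qquad Z(p,q)=\{x:\partial_xc(p,x)=\partial_xc(q,x)\} \tag{2.1}$$

are thin in $S$, for all $p$ and all $q\neq p$. Fix weights $w_1,\dots,w_n>0$ and put

$$F(p,\mathbf x)=\sum_{i=1}^nw_i\,c(p,x_i),\qquad \mathbf x=(x_1,\dots,x_n)\in S^n. \tag{2.2}$$

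**THEOREM 2.2.** *Let $c$ be a separating loss. Assume either that (a) $n\ge2d+1$, or that (b) $c$ has rank at least $r$, where $1\le r\le d$, and $n\ge N(d,r)$. Then, for all $\mathbf x$ outside a thin subset of $S^n$, distinct critical points of $F(\cdot,\mathbf x)$ have distinct critical values. In particular, for independent observations with diffuse laws, $F$ almost surely has at most one global minimizer.*

**PROOF.** Consider the set of ties

$$T=\{(p,q,\mathbf x):\ p\ne q,\ \ \partial_pF(p,\mathbf x)=0,\ \ \partial_pF(q,\mathbf x)=0,\ \ F(p,\mathbf x)=F(q,\mathbf x)\}.$$

We must show that its projection to $S^n$ is thin. Decompose $T$ by Proposition 2.1(a). The image of a piece $\Sigma$ is thin unless $\Sigma\to S^n$ is a submersion.

Suppose it is a submersion. Since $p$ and $q$ are critical, the differential of $F(p,\mathbf x)-F(q,\mathbf x)$ at a point of $\Sigma$ is

$$\sum_iw_i\,[\partial_xc(p,x_i)-\partial_xc(q,x_i)]\,dx_i .$$

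It vanishes on the tangent space of $\Sigma$, which projects onto that of $S^n$. Therefore

$$x_i\in Z(p,q),\qquad i=1,\dots,n. \tag{2.3}$$

It remains to show that the subset $T'$ of $T$ defined by (2.3) has a thin projection.

(a) Choose $p$, then $q$, then the $x_i$. Proposition 2.1(b) gives $\dim T'\le2d+n(m-1)<nm$.

(b) For a point of $T'$, let $I_p=\{i:x_i\notin Y(p)\}$ and $I_q=\{i:x_i\notin Y(q)\}$. Prescribing these two index sets splits $T'$ into finitely many parts. Each part is given by analytic equations in an open set, so Proposition 2.1 applies to it and to its projections.

Suppose $a\in I_p$, and that $p$ and all $x_i$ with $i\ne a$ are given. Criticality of $p$ reads

$$w_a\,\partial_pc(p,x_a)=-\sum_{i\ne a}w_i\,\partial_pc(p,x_i). \tag{2.4}$$

The map $x\mapsto\partial_pc(p,x)$ has rank at least $r$ outside $Y(p)$. So (2.4) confines $x_a$ to a set of dimension at most $m-r$. There are three cases.

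*Case 1: $I_p$ or $I_q$ is empty.* Say $I_p$ is empty, and forget $q$. Choose $p$, and then each $x_i\in Y(p)$. The pairs $(p,\mathbf x)$ form a set of dimension at most $d+n(m-1)<nm$, since $n\ge d+1$.

*Case 2: $I_p=\{a\}$.* Again forget $q$. Choose $p$, then $x_i\in Y(p)$ for $i\ne a$, and finally $x_a$ subject to (2.4). The dimension is at most

$$d+(n-1)(m-1)+(m-r)=nm-(n-d)-(r-1)<nm.$$

*Case 3: $I_p$ has at least two elements and $I_q$ is nonempty.* Take $b\in I_q$ and $a\in I_p\setminus\{b\}$. First choose $p$ and $x_b$. By (2.3), the point $q$ solves

$$\partial_xc(q,x_b)=\partial_xc(p,x_b).$$

The left side, as a function of $q$, has rank at least $r$ wherever $x_b\notin Y(q)$. Hence $q$ is confined to a set of dimension at most $d-r$. Next choose $x_i\in Z(p,q)$ for $i\ne a,b$, and finally $x_a$ subject to (2.4). The dimension is at most

$$d+m+(d-r)+(n-2)(m-1)+(m-r)=nm+2(d-r)+2-n<nm.$$

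In every case the projection to $S^n$ is thin. The last assertion follows from Proposition 2.1(c). □

When the rank is $d$, one also controls the critical points themselves.

**THEOREM 2.3.** *Let $c$ be an analytic loss of rank at least $d$. There is a thin subset of $S^n$ outside which the following hold.*

*(a) If $n\le d$, the critical set of $F(\cdot,\mathbf x)$ has dimension at most $d-n$.*

*(b) If $n\ge d+1$, every critical point of $F(\cdot,\mathbf x)$ is nondegenerate.*

*Moreover, if $n\ge d+1$ and $E\subset M$ has volume zero, then the samples $\mathbf x$ for which $F(\cdot,\mathbf x)$ has a critical point in $E$ form a set of volume zero.*

**PROOF.** Take $r=d$ in (2.1), and let $D$ be the closed set of pairs $(p,\mathbf x)$ with all $x_i\in Y(p)$. As in Case 1, $\dim D\le nm+d-n$. By Proposition 2.1(a), the fiber of $D$ over $\mathbf x$ has dimension at most $d-n$ for all $\mathbf x$ outside a thin set. In particular, this fiber is empty if $n\ge d+1$.

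Outside $D$, the derivative of $\partial_pF$ with respect to some $x_a$ is surjective. Thus $C=\{\partial_pF=0\}\setminus D$ is a submanifold of dimension $nm$, and the projection $C\to M$ is a submersion. At $(p,\mathbf x)\in C$, the Hessian of $F(\cdot,\mathbf x)$ is singular exactly when the projection $C\to S^n$ has rank less than $nm$. Such points form an analytic subset of $C$, and its image is thin by Proposition 2.1(a). Nondegenerate critical points are isolated, so (a) and (b) follow.

Finally, the preimage of $E$ under the submersion $C\to M$ has volume zero in $C$. Its image in $S^n$ has volume zero because $\dim C=nm$. For $n\ge d+1$, the image of $D$ is thin. □

## 3. Extrinsic sample means on analytic submanifolds.

We now take $S=M$ and write $n_0=\max\{3,d+1\}=N(d,d)$. To cover resampling, we allow $\bar X=\sum w_i\,j(X_i)$ with any fixed positive weights of sum 1.

**THEOREM 3.1.** *Let $M$ be a connected analytic manifold of dimension $d\ge1$, and let $j:M\to\mathbb R^k$ be an analytic embedding with closed image. Let $X_1,\dots,X_n$ be independent with diffuse laws on $M$.*

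*(a) If $n\ge n_0$, then almost surely $\bar X$ is nonfocal, and the projection onto $j(M)$ is defined and analytic in a neighborhood of $\bar X$. If the $X_i$ have densities, so does the extrinsic sample mean.*

*(b) If $n\le d$, then almost surely the extrinsic sample mean set has dimension at most $d-n$.*

**PROOF.** Put $c(p,x)=\|j(p)-j(x)\|^2$. Then $F(p,\mathbf X)-\|j(p)-\bar X\|^2$ does not depend on $p$. So the minimizers of $F$ form the extrinsic sample mean set, which is nonempty because $j(M)$ is closed.

For $p\ne q$, the function $c(p,\cdot)-c(q,\cdot)$ is negative at $p$ and positive at $q$. Hence $c$ is separating. At $x=p$ its mixed derivative is the form $(u,v)\mapsto-2\langle dj(u),dj(v)\rangle$, which has rank $d$.

Theorems 2.2 and 2.3, with Proposition 2.1(c), now give (b), the statement about densities, and, for $n\ge n_0$, a unique and nondegenerate minimizer $p$ almost surely. For $y$ near $\bar X$, all minimizers of $\|j(\cdot)-y\|^2$ are near $p$, since $j$ is proper. By the implicit function theorem there is exactly one critical point near $p$, and it is analytic in $y$. □

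**COROLLARY 3.2.** *With $M$ and $j$ as in Theorem 3.1, let $X_1,X_2,\dots$ be i.i.d. with a diffuse law $Q$. Almost surely, for every $n\ge n_0$, the extrinsic sample mean exists, and the conditional probability that a bootstrap resample of size $n$ has a focal average is at most*

$$\binom n{n_0-1}\Big(\frac{n_0-1}n\Big)^n. \tag{3.1}$$

**PROOF.** Apply Theorem 3.1(a) to the countably many choices of at least $n_0$ indices and of positive rational weights. Almost surely, a resample can then be focal only if it uses fewer than $n_0$ distinct indices. The probability of this is bounded by (3.1). □

**REMARK 3.1.** Suppose that $Q$ is diffuse and that its mean in $\mathbb R^k$ is focal, with extrinsic mean set $E$. By Corollary 3.2, the Hausdorff distance between $E$ and the sample mean set is almost surely at least half the diameter of $E$, for all $n\ge n_0$. Bhattacharya and Patrangenaru (2003) observed this failure of convergence for the intrinsic mean of the uniform law on the circle.

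**REMARK 3.2.** Diffuseness, connectedness and analyticity are all needed. Two antipodal atoms on the unit circle give focal averages with positive probability for every even $n$. So does a positive density on a pair of parallel lines in the plane.

For analyticity, take a $C^\infty$ simple closed plane curve with the following two properties. It contains the segments $[4,20]\times\{0\}$ and $[-20,-4]\times\{0\}$, and it meets the disc of radius 3 about the origin exactly in the two chords at heights $\pm1$. On the segments, combine pairs of observations with abscissas near $(10,-10)$ and triples with abscissas near $(5,5,-10)$. For every $n\ge2$ this gives an open set of samples with average $(t,0)$, where $|t|<1$. Both $(t,1)$ and $(t,-1)$ are then nearest points.

**EXAMPLE 3.1.** For the usual embeddings of spheres and projective spaces, focality is an explicit condition which can be examined directly. Theorem 3.1 is most useful when there is no such description. One instance is the space $SO(3)/K$ of orientations of an object with a finite symmetry group $K$, under tensor embeddings such as those of Arnold, Jupp and Schaeben (2018). Four observations with densities always suffice, whatever the group and the orders of the tensors.

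**EXAMPLE 3.2.** Let $M$ be a compact connected analytic Riemannian manifold and fix $t>0$. The heat kernel $h_t(p,x)$ is positive and analytic. The *diffusion sample means* of Eltzner, Hansen, Huckemann and Sommer (2023) minimize (2.2) with $c=-\log h_t$ and equal weights.

The heat semigroup is injective on distributions, so $c$ is separating. Write $h_t(p,x)=\langle\phi(p),\phi(x)\rangle$ in $L^2(M)$, where $\phi(p)=h_{t/2}(p,\cdot)$. At $x=p$, the mixed derivative of $\log h_t$ in the direction $(v,v)$ is

$$\frac{\|\phi\|^2\|d\phi(v)\|^2-\langle\phi,d\phi(v)\rangle^2}{\|\phi\|^4}.$$

This is positive for $v\ne0$, since the same injectivity makes $\phi$ and $d\phi(v)$ linearly independent. Thus $c$ has rank $d$. The diffusion sample mean of $n\ge n_0$ independent observations with diffuse laws is therefore almost surely unique.

**EXAMPLE 3.3.** Let $f(p,x)$ be a positive, jointly analytic, identifiable family of densities on a connected sample space. Then $-\log f$ is separating, so for $n\ge2d+1$ independent observations with diffuse laws there is almost surely at most one maximum likelihood estimate. For a location family on $\mathbb R^d$ whose density has a nondegenerate mode, the rank is $d$ and $n\ge n_0$ suffices. This includes the multivariate Student families with known scatter matrix.

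## 4. Embeddings and losses for which small samples have several means.

We first show that three observations may be needed when $d=1$.

**EXAMPLE 4.1.** The map $j(t)=5^{-1/2}(e^{it},e^{2it})$ is an equivariant isometric embedding of the circle in $\mathbb C^2$. After a rotation, two observations have angles $\pm a$ with $0\le a\le\pi/2$. Their extrinsic means maximize

$$\cos a\cos t+\cos2a\cos2t.$$

If $a\ge\pi/3$, this is a strictly concave quadratic in $\cos t$, with maximum at $\cos t=\cos a/(4|\cos2a|)\in[0,1/4]$. There are then exactly two means. Under the uniform law this happens with probability at least $1/3$.

That tie comes from the reflection exchanging the two observations. In higher dimensions ties can be produced without any symmetry. We arrange that each observation imposes one equation on the mean, and that all common solutions of these equations are equally good.

**THEOREM 4.1.** *Let $(M,g)$ be a compact connected analytic Riemannian manifold of dimension $d\ge2$. Let $X_1,X_2,\dots$ be i.i.d. with a nonatomic law $Q$, and let $0<\varepsilon<1$. There is an analytic isometric embedding $j$ of $(M,g)$ in some $\mathbb R^k$ such that, with probability at least $1-\varepsilon$, for every $n=2,\dots,d$ the extrinsic sample mean set of $X_1,\dots,X_n$ is a submanifold diffeomorphic to $S^{d-n}$.*

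Since $S^0$ has two points, the sample mean fails to exist for each of these $n$.

We use the analytic form of Nash's theorem: a compact analytic manifold with an analytic Riemannian metric has an analytic isometric embedding in a Euclidean space [Greene and Jacobowitz (1971)]. Fix one such embedding $\iota$ of $M$. By the Weierstrass theorem, polynomials in the coordinates of $\iota$ are dense in $C^\ell(M)$ for every $\ell$, and likewise on $M\times M$.

**DEFINITION 4.1.** A *Gram kernel* is a function $\langle\phi(p),\phi(x)\rangle$ on $M\times M$, where $\phi$ is an analytic map of $M$ into a finite dimensional Euclidean space.

Sums and products of Gram kernels are Gram kernels, by direct sums and tensor products. If $\theta$ is analytic, then $\cos(\theta(p)-\theta(x))$ is a Gram kernel.

An arbitrary analytic approximation of a smooth example would destroy its ties. The next result provides an approximation which preserves the exact value of a kernel on the zero set of a function $\Psi$.

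**PROPOSITION 4.2.** *Let $\Psi-1$ be a Gram kernel. Suppose that*

$$\langle\phi_0(p),\phi_0(x)\rangle=\kappa+\Psi(p,x)R_0(p,x),$$

*where $\kappa$ is a constant, $\phi_0$ is a $C^\infty$ map into a Euclidean space, and $R_0$ is symmetric and $C^\infty$. Then $R_0$ is a uniform limit of symmetric analytic functions $R$ for which $\kappa+\Psi R$ is a Gram kernel.*

**PROOF.** Approximate $\phi_0$ and $R_0$ in $C^{2d}$ by a polynomial map $\phi_1$ and a symmetric polynomial $R_1$. Put $K_1(p,x)=\langle\phi_1(p),\phi_1(x)\rangle$ and

$$E=\kappa+\Psi R_1-K_1 .$$

Then $E$ is symmetric, and is a finite sum of products of an analytic function of $p$ and an analytic function of $x$. It is as small as we please in $C^{2d}$, hence in the Hilbert tensor product $H\otimes H$, where $H$ is the Sobolev space $H^d(M)$.

Diagonalize $E$ within the finite dimensional span of its factors:

$$E(p,x)=\sum_a\lambda_af_a(p)f_a(x).$$

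Here the $f_a$ are analytic and orthonormal in $H$, and $|\lambda_a|\le\|E\|_{H\otimes H}$. Point evaluations are uniformly bounded on $H$. So Bessel's inequality gives $\sum_af_a(p)^2\le b$, with $b$ depending only on $H$. Separating the signs of the $\lambda_a$, we obtain $E=E_+-E_-$, where $E_\pm$ are Gram kernels and $|E_-|\le b\|E\|_{H\otimes H}$.

The function $R=R_1+E_-$ is therefore uniformly close to $R_0$, and

$$\kappa+\Psi R=K_1+E_++(\Psi-1)E_-$$

is a Gram kernel. □

**PROOF OF THEOREM 4.1.** *Step 1: The samples.* Put $\delta=\varepsilon/d^2$. Choose a chart in which the ball $A'=\{|p|\le4\}$ has $Q(A')<\delta/2$. Let $A=\{|p|\le3\}$, with interior $A^\circ$.

Since $Q$ is nonatomic and inner regular, there are disjoint compact sets $B_1,\dots,B_s\subset M\setminus A'$, each of mass at most $\delta$, whose union $B$ has mass at least $1-\delta$. Necessarily $s\ge d$. Choose open sets with $B_l\subset U_l\subset\overline U_l\subset V_l$, where the $V_l$ are disjoint from each other and from $A'$.

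Call $(x_1,\dots,x_n)$ *admissible* if $2\le n\le d$ and $x_i\in B_{l_i}$ for distinct indices $l_1,\dots,l_n$. With probability at least $1-d\delta-\binom d2\delta\ge1-\varepsilon$, the samples $(X_1,\dots,X_n)$ are admissible for all $n=2,\dots,d$.

*Step 2: The spheres.* Choose $a_1,\dots,a_s\in\mathbb R^d$ so that any $d$ of them are affinely independent. Scale them so that $|a_l|<1/2$ and every subset of at most $d$ of them has circumradius less than 1. Then the unit spheres centered at any $n\le d$ of these points meet transversally in a sphere of dimension $d-n$.

For each $l$, take a smooth function $\theta_l$ on $M$ such that

$$\theta_l(p)=\frac\pi2+\frac{1-|p-a_l|^2}{10}\ \text{ on }A,\qquad\theta_l=-\frac\pi2\ \text{ on }B_l,$$

with $-\pi/2\le\theta_l<\pi/2$ off $A$, and $\theta_l\ge0$ off $U_l$. These functions have the following properties.

(i) $|\theta_l(p)-\theta_l(x)|<\pi$, unless $(p,x)$ or $(x,p)$ lies in $A^\circ\times U_l$.

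(ii) $0<\theta_l(p)-\theta_l(x)<2\pi$ on $A\times B_l$.

(iii) For admissible $\mathbf x$, the set

$$\Sigma(\mathbf x)=\{p\in A:\ \theta_{l_i}(p)-\theta_{l_i}(x_i)=\pi,\ i=1,\dots,n\}$$

is a regular level set contained in $A^\circ$ and diffeomorphic to $S^{d-n}$.

For (i), note that $\theta_l(p)-\theta_l(x)\ge\pi$ forces $\theta_l(p)\ge\pi/2$ and $\theta_l(x)<0$. Properties (i) and (ii) are strict inequalities on compact sets. Property (iii) concerns finitely many transversal intersections, and persists when the functions and the levels are perturbed slightly. We may therefore replace the $\theta_l$ by $C^1$-close analytic functions and retain (i)–(iii).

Now put

$$\Psi(p,x)=\prod_{l=1}^s\big[1+\cos(\theta_l(p)-\theta_l(x))\big]. \tag{4.1}$$

Then $0\le\Psi\le2^s$ and $\Psi(p,p)=2^s$. Expanding the product shows that $\Psi-1$ is a Gram kernel. Write $\Psi(p,x)=\langle\psi(p),\psi(x)\rangle$, with one coordinate of $\psi$ equal to 1.

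By (i), the zeros of $\Psi$ lie in the open set

$$O=\bigcup_l\big[(A^\circ\times U_l)\cup(U_l\times A^\circ)\big].$$

By (i) and (ii), every admissible $\mathbf x$ satisfies

$$\Sigma(\mathbf x)=\{p\in M:\ \Psi(p,x_i)=0,\ i=1,\dots,n\}. \tag{4.2}$$

*Step 3: A smooth kernel that draws the mean into $A'$.* Let $v_1,\dots,v_s$ be unit vectors with mutual inner products $-1/(s-1)$. Let $e,e'$ be orthonormal vectors orthogonal to all of them, and put $u_l=\kappa e+\sqrt{1-\kappa^2}\,v_l$. For $l\neq l'$,

$$\beta:=\langle u_l,u_{l'}\rangle=\kappa^2-\frac{1-\kappa^2}{s-1}.$$

Fix $\kappa<1$ so close to 1 that $0<\beta<\kappa$ and

$$\gamma:=2\kappa-1-\beta=(1-\kappa)\Big[\frac{1+\kappa}{s-1}-(1-\kappa)\Big]>0.$$

Define a smooth unit vector valued map $\phi_0$ as follows. It equals $e$ on $A$, equals $u_l$ on $U_l$, and equals $e'$ outside $A'\cup\bigcup V_l$. On $A'$ it takes values in the quarter circle from $e$ to $e'$. On $V_l$ it takes values in the quarter circle from $u_l$ to $e'$.

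The kernel $K_0(p,x)=\langle\phi_0(p),\phi_0(x)\rangle$ equals $\kappa$ on $O$. Hence $K_0=\kappa+\Psi R_0$, where $R_0$ is smooth, symmetric and zero on $O$. Since $K_0\le\kappa$ on $A'\times B$, we have

$$R_0\le0\quad\text{on }A'\times B. \tag{4.3}$$

For admissible $\mathbf x$ and $p\notin A'$,

$$\sum_iK_0(p,x_i)\le1+(n-1)\beta\le n\kappa-\gamma. \tag{4.4}$$

*Step 4: The embedding.* Fix $\tau>0$ with $2^{s+1}d\tau<\gamma$. Take an analytic function $\sigma$ so close to $0$ on $A'$ and to $\pi$ on $B$ that $G(p,x)=\cos(\sigma(p)-\sigma(x))$ is at most $-1/2$ on $A'\times B$.

For $\eta>0$, Proposition 4.2 gives $R_\eta$ such that $|R_\eta-R_0|<\eta$ and $\kappa+\Psi R_\eta$ is a Gram kernel. Put

$$h(p)=R_\eta(p,p)+\eta\|\iota(p)\|^2,\qquad\omega=(\max h-h+\eta)^{1/2}.$$

The function $\omega$ is analytic. Since $R_0(p,p)=2^{-s}(1-\kappa)$ is constant, $\omega^2=O(\eta)$. Define

$$R'(p,x)=R_\eta(p,x)+\tau G(p,x)+\eta\langle\iota(p),\iota(x)\rangle+\omega(p)\omega(x).$$

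Then $\kappa+\Psi R'=\langle J_0(p),J_0(x)\rangle$ is a Gram kernel which is constant on the diagonal. We may take $\sqrt\eta\,\psi\otimes\iota$, and hence $\sqrt\eta\,\iota$, among the components of $J_0$. So $J_0$ is an embedding.

To correct the metric, let $g_0$ denote the Euclidean metric in any dimension. Choose $\lambda>0$ so small that

$$g'=2^{-s}\big(\lambda^{-2}g-J_0^*g_0-\eta\,\psi^*g_0\big)$$

is positive definite. Let $f:M\to\mathbb R^L$ be an analytic isometric embedding for $g'$. With $\rho=(\eta/L)^{1/2}$, put

$$\chi=\big(\rho\cos(f_\nu/\rho),\ \rho\sin(f_\nu/\rho)\big)_{\nu=1,\dots,L}.$$

Then $\|\chi\|^2=\eta$ and $\chi^*g_0=g'$. As $\|\psi\|^2=2^s$, the map $\psi\otimes\chi$ induces the metric $\eta\,\psi^*g_0+2^sg'$. Therefore

$$j=\lambda\,(J_0,\ \psi\otimes\chi)$$

is an analytic isometric embedding of $(M,g)$, and $\|j\|$ is constant. Its kernel is $\lambda^2K$, where

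$$K=\kappa+\Psi R,\qquad R(p,x)=R'(p,x)+\langle\chi(p),\chi(x)\rangle.$$

Since $R=R_0+\tau G+O(\eta)$ uniformly, we may choose $\eta$ so that

$$|R-R_0-\tau G|<\tau/2. \tag{4.5}$$

*Step 5: The mean sets.* Let $\mathbf x$ be admissible. Because $\|j\|$ is constant, the extrinsic sample means are the maximizers of $\sum_iK(p,x_i)$.

By (4.5), $n|K-K_0|\le2^{s+1}d\tau<\gamma$. So (4.4) shows that the sum is less than $n\kappa$ when $p\notin A'$. For $p\in A'$, (4.3) and (4.5) give $R(p,x_i)<0$ for every $i$. Hence

$$\sum_iK(p,x_i)=n\kappa+\sum_i\Psi(p,x_i)R(p,x_i)\le n\kappa,$$

with equality exactly when all the $\Psi(p,x_i)$ vanish. By (4.2) and (iii), the sample mean set is the nonempty sphere $\Sigma(\mathbf x)$. □

We turn finally to losses of lower rank. The construction below rests on a known identity between the zeros of two polynomials and those of their Wronskian. It belongs to the electrostatic theory of Stieltjes and appears in the Bethe ansatz; see Scherbak and Varchenko (2003).

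**THEOREM 4.3.** *Let $1\le r\le d$ and $n=N(d,r)-1$. There is a separating analytic loss of rank at least $r$, on a $d$-dimensional parameter manifold with at most two components, such that $\sum_{i=1}^nc(\cdot,x_i)$ has at least two global minimizers for a nonempty open set of samples.*

**PROOF.** If $n=d$, then $d\ge2$. Apply Theorem 4.1 with $Q$ the normalized volume measure. The sets $B_l$ in its proof may be chosen with nonempty interior, which gives the required open set.

Otherwise $n=2b$, where $b=d-r+1$. It suffices to construct a loss of rank 1 with a $b$-dimensional parameter. Indeed, one may then append a coordinate $\xi\in\mathbb R^{r-1}$ to the parameter and a coordinate $y\in\mathbb R^{r-1}$ to the observation, and add $\|\xi-y\|^2$ to the loss.

Let $S=(0,\infty)$. Let $M$ consist of two copies, labeled $+$ and $-$, of $\{0<p_1<\dots<p_b\}$. Put

$$c_\pm(p,x)=\sum_l\log(x+p_l)\pm\frac14\log x-\frac1n\Big[\big(1\pm\tfrac12\big)\sum_l\log p_l+2\sum_{l<l'}\log(p_{l'}-p_l)\Big]+C_\pm,$$

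with constants $C_\pm$ to be chosen. The rational function $\partial_xc_\pm(p,\cdot)$ determines both $p$ and the sign, so the loss is separating. Its rank is 1.

Write $F_\pm=\sum_ic_\pm(\cdot,x_i)$. Each $F_\pm$ is strictly convex in the coordinates $\log p_l$. This is because $\log(x+e^t)$ is strictly convex in $t$, and $-\log(e^t-1)$ is convex for $t>0$.

Take $p$ in the $+$ copy and $q$ in the $-$ copy. Set $U(x)=\prod(x+p_l)$ and $V(x)=\prod(x+q_l)$. Then

$$x\,\partial_x[c_+(p,x)-c_-(q,x)]=\frac12+\sum_l\Big[\frac x{x+p_l}-\frac x{x+q_l}\Big]=\frac{W(x)}{2U(x)V(x)}, \tag{4.6}$$

where $W=UV+2x(U'V-UV')$ is monic of degree $2b$.

Let $q_l=L^{4l}$ and $p_l=L^{4l+2}$, with $L$ large. At $x=L^3,L^5,\dots,L^{4b+3}$, the expression (4.6) is alternately close to $1/2$ and $-1/2$. So $W$ has $2b$ simple positive zeros $x_1<\dots<x_n$. They are analytic functions of $(p,q)$ on a small connected neighborhood $\Omega\subset\mathbb R^{2b}$ of this point.

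At a zero of $U$ one has $W'/W=3/(2x)+U''/U'$. At a zero of $V$ one has $W'/W=1/(2x)+V''/V'$. Since $W'/W=\sum_i(x-x_i)^{-1}$, these identities say that

$$\sum_i\frac1{x_i+p_l}=\frac3{2p_l}+\sum_{l'\ne l}\frac2{p_l-p_{l'}},\qquad\sum_i\frac1{x_i+q_l}=\frac1{2q_l}+\sum_{l'\ne l}\frac2{q_l-q_{l'}}. \tag{4.7}$$

Thus, for the sample $\mathbf x(p,q)$, the point $p$ is critical for $F_+$ and the point $q$ is critical for $F_-$. By strict convexity they are the unique minimizers on their components. In particular, $(p,q)\mapsto\mathbf x(p,q)$ is injective. Its image is open in $S^n$ by invariance of domain.

By (4.6) and (4.7), all partial derivatives of $F_+(p,\mathbf x)-F_-(q,\mathbf x)$ vanish at $(p,q,\mathbf x(p,q))$. The difference of the two minima is therefore constant on $\Omega$. Choose $C_\pm$ to make it zero. □

**REMARK 4.1.** The embedding in Theorem 4.1 depends on $Q$ and $\varepsilon$, has large codimension, and is not required to be equivariant. The loss just constructed is not normalized to be a log likelihood. We have not determined whether the thresholds can be lowered for equivariant embeddings of homogeneous spaces when $d\ge3$, or whether $2d+1$ can be lowered for maximum likelihood estimators when $d\ge2$.

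## REFERENCES

ARNAUDON, M. and MICLO, L. (2014). Means in complete manifolds: Uniqueness and approximation. *ESAIM Probab. Stat.* **18** 185–206.

ARNOLD, R., JUPP, P. E. and SCHAEBEN, H. (2018). Statistics of ambiguous rotations. *J. Multivariate Anal.* **165** 73–85.

BHATTACHARYA, R. and PATRANGENARU, V. (2003). Large sample theory of intrinsic and extrinsic sample means on manifolds. I. *Ann. Statist.* **31** 1–29.

BIERSTONE, E. and MILMAN, P. D. (1988). Semianalytic and subanalytic sets. *Publ. Math. Inst. Hautes Études Sci.* **67** 5–42.

COX, G. (2020). Almost sure uniqueness of a global minimum without convexity. *Ann. Statist.* **48** 584–606.

ELTZNER, B., HANSEN, P. E. H., HUCKEMANN, S. F. and SOMMER, S. (2023). Diffusion means in geometric spaces. *Bernoulli* **29** 3141–3170.

GREENE, R. E. and JACOBOWITZ, H. (1971). Analytic isometric embeddings. *Ann. of Math.* **93** 189–204.

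GROISSER, D., JUNG, S. and SCHWARTZMAN, A. (2023). A genericity property of Fréchet sample means on Riemannian manifolds. arXiv:2309.13823.

HUCKEMANN, S. F. and LYTCHAK, A. (2026). Dense uniqueness and dense nonuniqueness of Fréchet means. arXiv:2610.11946.

PÁZMAN, A. (1984). Nonlinear least squares: Uniqueness versus ambiguity. *Math. Operationsforsch. Statist. Ser. Statist.* **15** 323–336.

SCHERBAK, I. and VARCHENKO, A. (2003). Critical points of functions, $\mathfrak{sl}_2$ representations, and Fuchsian differential equations with only univalued solutions. *Mosc. Math. J.* **3** 621–645.

SCHÖTZ, C. (2019). Arbitrary rates of convergence for projected and extrinsic means. arXiv:1910.11223.

SONTAG, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* **12** 553–583.

TALBUT, R., MCCORMACK, A. and MONOD, A. (2026). On the uniqueness of Fréchet means for polytope norms. arXiv:2603.15785.

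YANG, L. (2011). Some properties of Fréchet medians in Riemannian manifolds. arXiv:1110.3899.
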